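\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}{Remark}
\allowdisplaybreaks

\title{Network Independent Rates after a Cubic Transient\\ with One-Bit Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a belief update rule for anonymous agents that must learn, over a time-varying directed graph, which of $m$ hypotheses best fits their joint observations. The rule is deterministic and each agent broadcasts one bit per round. On every $B$-strongly-connected sequence with $n$ agents, the beliefs concentrate at a network independent rate and with the large deviations exponent of a centralized observer. The transient is of order $n^2(n+m)B$ up to logarithmic factors, whereas the bound of Nedi\'c, Olshevsky and Uribe for the same setting grows as $n^{2nB}$. We also determine the worst-case transient of their Push-Sum rule, which is $(n\cdot n!)^B$ up to polynomial factors.
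\end{abstract}

\section{Introduction}

A team of sensors or robots often has to choose one statistical model for data that no member sees in full. Its links may be one-way and may change at every step, and the model that suits one member may be a poor one for the team. This paper asks how long such a team must wait, and how much it must transmit, before the network ceases to affect the speed of learning.

Non-Bayesian learning rules combine a local Bayesian step with an average of neighboring beliefs \cite{jad}. Geometric averaging gives exponential convergence, with finite-time and large deviations guarantees \cite{sha,lal,fast}. On a directed graph it weights agents by their position, so under conflicting hypotheses the network can change the hypothesis that is learned. Nedi\'c, Olshevsky and Uribe \cite{nou} removed this bias with the Push-Sum protocol \cite{kem,no}. Their agents need no identifiers and know only their own out-degrees, and the resulting rate does not depend on the network. However, both their transient time and the number of samples needed for a given confidence carry a factor that can be as large as $n^{2nB}$.

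The min-rule of Mitra, Richards and Sundaram \cite{min} also has a network independent rate, and it has a quantized version \cite{quant}. It requires a hypothesis that is correct for every agent. Scala et al.\ \cite{scala} point out that the decay rate of a belief can be inflated at will, so that rules should be compared through their error probabilities. They also review rules that attain the centralized error exponent on a fixed graph with doubly stochastic weights or a known Perron vector.

Exact aggregation is another route. With identifiers, values can be flooded one at a time, which takes quadratic time on always connected graphs \cite{klo}. For anonymous agents on directed graphs, history trees give linear time \cite{vig,dv26}, but a message is then an entire tree whose size grows with $n$ and with time. The published algorithms with short messages that we know of assume undirected links \cite{dv23,bdv,cdm}. The closest to ours is that of Blanc, Di Luna and Viglietta \cite{bdv}, who use one-bit broadcasts to split the agents into classes and collect linear equations for the class sizes. We take this scheme from them, and we take from \cite{vig} the use of out-degrees to obtain such equations. With one-way links a sender cannot tell how many of its messages crossed a cut, so the senders must be chosen in a way that guarantees a new equation without this knowledge.

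We make three contributions. First, we give a deterministic rule with one-bit messages that reduces the transient in the main theorem of \cite{nou} from exponential to $n^2(n+m)B$, up to logarithmic factors. It uses no identifiers, no randomization and no bound on $n$ or $B$. Second, we make the confidence level network independent as well as the rate. Third, we sharpen the theorem of \cite{nou} for the unchanged Push-Sum rule and prove a matching lower bound, which shows that a different rule is needed for a polynomial transient.

Section~\ref{problem} contains the model, the rule and the theorems. The proofs are in Section~\ref{rates}, and Section~\ref{conclusions} lists open questions.

\textit{Notation}: Superscripts index agents and subscripts index time. The all-ones vector is $\mathbf 1$, and a prime denotes transposition. Logarithms are natural unless a base is shown.

\section{Problem Statement and Main Result}\label{problem}

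Let $V=\{1,\dots,n\}$ with $n\ge2$. The indices serve the analysis only and are unknown to the agents. At each time $k\ge1$, agent $i$ observes a signal $s^i_k$ from a finite alphabet, drawn from an unknown distribution $f^i$. Signals are independent over time and across agents. Agent $i$ knows its likelihoods $l^i(\cdot|\theta)$ for $\theta$ in a common ordered set $\Theta$ of $m$ hypotheses. The group confidence and the optimal set are
\begin{align*}
\mathsf C(\theta)&=-\sum_{i=1}^n D_{KL}\big(f^i\,\|\,l^i(\cdot|\theta)\big),\\
\Theta^*&=\operatorname*{arg\,max}_{\theta\in\Theta}\mathsf C(\theta).
\end{align*}
An optimal hypothesis need not be optimal for any single agent. We assume $\Theta^*\ne\Theta$, fix $\theta^*\in\Theta^*$, and set, as in \cite{nou},
\[
\gamma_2=\frac1n\min_{\theta\notin\Theta^*}\big(\mathsf C(\theta^*)-\mathsf C(\theta)\big).
\]

Round $k\ge0$ leads from time $k$ to time $k+1$ and uses a directed graph $\mathcal G_k$ on $V$ that contains all self-loops. In this graph agent $i$ has in-neighbor set $N^i_k$ and out-degree $d^i_k$. A \emph{window} is a set of rounds $\{qB,\dots,qB+B-1\}$ with $q$ an integer. The sequence $\{\mathcal G_k\}$ is $B$-strongly-connected if the union of the graphs over each window is strongly connected.

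The rule of \cite{nou} starts from uniform beliefs and $y_0^i=1$, and sets
\begin{equation}\label{push}
\begin{aligned}
y^i_{k+1}&=\sum_{j\in N^i_k}y^j_k/d^j_k,\\
\mu^i_{k+1}(\theta)&\propto\Big(l^i(s^i_{k+1}|\theta)\prod_{j\in N_k^i}\mu^j_k(\theta)^{y^j_k/d^j_k}\Big)^{1/y^i_{k+1}}.
\end{aligned}
\end{equation}
Our agents exchange much less. In round $k$, agent $i$ broadcasts a bit $b^i_k$ and receives only the count $c^i_k=\sum_{j\in N^i_k}b^j_k$. It needs to learn $d^i_k$ only after the round.

\subsection{Belief Update Rule}\label{rule}

We first describe a procedure that averages integer vectors $x^i\in\mathbb Z^m$. It has a parameter $D$ and works in \emph{blocks} of $D$ consecutive rounds. The agents are partitioned into classes $V_1,\dots,V_r$. Each agent knows $r$ and the number of its own class, but not the class sizes. Three operations are available.

\emph{Poll.} Some agents answer yes to a common question. During one block, an agent sends $1$ if it answered yes or has already received a $1$ in this block, and sends $0$ otherwise. Its outcome is yes if it received a $1$.

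\emph{Probe of a set $U$.} During one block, the agents in $U$ send $1$ and the others send $0$. Agent $i$ records
\begin{equation}\label{probe}
z^i=\sum_{t\text{ in the block}}\big(c^i_t-d^i_tb^i_t\big).
\end{equation}

\emph{Census.} Each agent holds an integer, or each holds an $m$-vector of integers. An integer $x$ is written as a sign bit followed by the Elias code \cite{eli} of $|x|+1$. This code is prefix-free and uses at most $2\log_2(2|x|+2)$ bits. Vectors are written by concatenation. For each class in turn, the agents search the binary strings depth first, starting from the empty string. At a string $w$ that is not a complete word, they poll whether some member of the class holds a word beginning with $w0$, do the same for $w1$, and descend wherever the outcome is yes. The class is then split according to the words found. Every agent enters the value of each new class in a table, together with the earlier entries of its parent class.

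We write $x(a)$ and $z(a)$ for the table entries of class $V_a$. The procedure $\textsc{Average}(D)$ is the following.
\begin{enumerate}[1)]
\item Start with the single class $V$ and take a census of the inputs $x^i$.
\item Let $P$ be the set of probability vectors $p\in\mathbb R^r$ such that $\sum_a p_az(a)=0$ for every probe $z$ made so far.
\item If some $p\in P$ has a zero entry, take the lexicographically smallest such $p$. Probe the set $U=\bigcup_{a:\,p_a=0}V_a$, take a census of the values \eqref{probe}, and go to step 2.
\item Otherwise take $p\in P$ and return $\sum_ap_ax(a)$.
\end{enumerate}
The points of $P$ are the class proportions that explain all probes so far. Whenever an explanation leaves some agents out, exactly those agents are asked to speak. If $D$ is too small, the agents' tables may disagree. An agent that cannot carry out a step stays silent and returns nothing.

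Since $n$ and $B$ are unknown, several values of $D$ are tried. Time is divided into consecutive \emph{epochs}, the first of which begins at time $2$. In an epoch that begins at time $\tau$, agent $i$ uses the input
\begin{equation}\label{input}
x^i(\theta)=\Big\lfloor\tau\sum_{t=1}^{\tau}\log l^i(s^i_t|\theta)\Big\rfloor,\qquad\theta\in\Theta .
\end{equation}
The epoch consists of $h=\lceil\log_2\tau\rceil$ \emph{trials} of $\lceil\tau/h^2\rceil$ rounds each. Trial $j=1,\dots,h$ runs $\textsc{Average}(2^j)$ from the beginning. An agent that finishes early waits in silence, and a run that is unfinished at the end of its trial returns nothing. Agent $i$ retains the vector $\bar x^i$ from the last trial in which it returned one. Its belief at time $k$ is
\begin{equation}\label{belief}
\mu^i_k(\theta)\propto\exp\big(k\,\bar x^i(\theta)/\tau^2\big),
\end{equation}
where $\tau$ and $\bar x^i$ refer to the last epoch completed by time $k$. The belief is uniform if there is no such vector.

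\subsection{Main Result}

Our benchmark is an observer that sees all signals. Let
\[
\mathcal L^j_t(\theta)=\log\frac{l^j(s^j_t|\theta)}{l^j(s^j_t|\theta^*)},\qquad
W_k(\theta)=\frac1n\sum_{t=1}^k\sum_{j=1}^n\mathcal L^j_t(\theta).
\]
For a rate $\gamma\in[0,\gamma_2)$ and an error level $\rho\in(0,1)$, define
\begin{align*}
I(\gamma)&=\min_{\theta\notin\Theta^*}\ \sup_{\beta\ge0}\Big\{-\beta\gamma-\log\mathbb E\,e^{\beta W_1(\theta)}\Big\},\\
N_c(\rho)&=\max\big\{1,\ \lceil\log(m/\rho)/I(\gamma)\rceil\big\}.
\end{align*}
Neither quantity involves the graphs. By Cram\'er's theorem \cite{dz}, $I(\gamma)$ is the exact exponent of the probability that $W_k(\theta)\ge-k\gamma$ for some $\theta\notin\Theta^*$.

\begin{theorem}\label{main}
Assume the following.
\begin{enumerate}[(a)]
\item The sequence $\{\mathcal G_k\}$ is $B$-strongly-connected.
\item There is an $\alpha\in(0,1)$ with $l^i(s|\theta)\ge\alpha$ for all $i$, $\theta$ and $s$ such that $f^i(s)>0$. Write $L=\log(1/\alpha)$.
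\end{enumerate}
Let $\gamma\in[0,\gamma_2)$ and $\rho\in(0,1)$. With probability at least $1-\rho$, the beliefs \eqref{belief} satisfy
\[
\mu^i_k(\theta)\le\exp\big(-k\gamma+4/k\big)
\]
simultaneously for all agents $i$, all $\theta\notin\Theta^*$ and all $k\ge N(\rho)$, where
\[
N(\rho)=\Big(1+\frac{2}{\log_2M}\Big)^2M,\qquad M=\max\{N_c(\rho),T\},
\]
and $T\ge2$ is the least integer such that every integer $\tau\ge T$ satisfies
\begin{equation}\label{T}
\tau\ge L+32\,n^2(n+m)B\,\lceil\log_2\tau\rceil^3 .
\end{equation}
Moreover, $I(\gamma)\ge n(\gamma_2-\gamma)^2/(2L^2)$.
\end{theorem}

The theorem of \cite{nou} makes the same assumptions and treats the rate $\gamma=\gamma_2/2$. At that rate Theorem~\ref{main} gives $N(\rho)\le2\max\{N_c(\rho),T\}$ with
\begin{align*}
N_c(\rho)&\le\Big\lceil\frac{8L^2\log(m/\rho)}{n\gamma_2^2}\Big\rceil,\\
T&=O\big(L+n^2(n+m)B\log^3(nmB)\big).
\end{align*}
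In \cite{nou} the sample requirement is about $8L^2\log(1/\rho)/(\delta^2\gamma_2^2)$, where the imbalance $\delta$ is only known to be at least $n^{-nB}$. We replace $\delta^2$ by $n$. Our factor $m$ inside the logarithm pays for treating all hypotheses at once. The belief bound of \cite{nou} also has an offset, which makes it vacuous for a time that grows as $Bn^{2nB}$ with the general constants. Even with the constants for regular graphs, that time is at least of order $n^4$.

In Theorem~\ref{main} the network affects only $T$, which depends neither on $\rho$ nor on the gap $\gamma_2$. In particular, if $I(\gamma)<\infty$, then $N(\rho)\sim\log(1/\rho)/I(\gamma)$ as $\rho\to0$, as for the centralized observer.

The next theorem shows how far the original rule can be taken.

\begin{theorem}\label{old}
Let $\Gamma=(n\cdot n!)^B$ and consider the rule \eqref{push}.
\begin{enumerate}[(i)]
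\item Under the assumptions of Theorem~\ref{main}, with probability at least $1-\rho$,
\[
\mu^i_k(\theta)\le\exp\big(-k\gamma+LB\Gamma\big)
\]
for all $i$, all $\theta\notin\Theta^*$ and all $k\ge N_c(\rho)$.
\item There is a problem with $m=2$, $L=4$ and $\gamma_2=1/n$ that has the following property. Let $k=wB+B-1$, where $w\ge11nB\log n$ is an integer, and suppose $k\le\Gamma/(4n^2)$. Then, on some $B$-strongly-connected sequence, one agent surely gives belief at least $1/2$ to the wrong hypothesis at time $k$.
\end{enumerate}
\end{theorem}

Since $\Gamma\le n^{nB}$, part (i) reduces the factor $n^{2nB}$ in the offset to at most its square root, and removes it from the sample requirement. By part (ii), $\Gamma$ is the true worst-case transient of \eqref{push} up to a factor polynomial in $n$ and $B$.

\begin{rem}
The proof of Theorem~\ref{main} uses (a) only to ensure that a relayed message reaches everyone within $nB$ rounds. If $D_\tau$ rounds suffice during $[\tau,2\tau]$, the same proof applies with $nD_\tau$ in place of $n^2B$ in \eqref{T}. Uniform connectivity can therefore be weakened to $D_\tau=o(\tau/\log^3\tau)$. The graphs may also depend on the signals, because the averaging is exact on every admissible sequence.
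\end{rem}

\begin{rem}
Suppose a message may hold $m+1$ numbers, as in \eqref{push}. A census then takes at most $n+1$ blocks, each of which floods the smallest pair (class, value) not yet listed. The procedure uses at most $2n^2$ blocks, and one can take $T=O(n^3B\log^2(nB))$ for every $m$.
\end{rem}

\section{Convergence Rate Analysis}\label{rates}

We first analyze the averaging procedure and the epochs, then the centralized statistic, and then the rule \eqref{push}. The two theorems are assembled at the end. Assumptions (a) and (b) hold throughout.

\begin{lemma}\label{ops}
Let $D\ge nB$.
\begin{enumerate}[(i)]
\item A poll gives every agent the outcome yes if someone answered yes, and the outcome no otherwise.
\item A census of words of length at most $\ell$ gives every agent the correct table and takes at most $2n\ell$ blocks.
\item If $\emptyset\ne U\ne V$, the probe of $U$ satisfies $\mathbf 1'z=0$ and $|z^i|\le nD$. Moreover $z^i\ge0$ for all $i\notin U$, and $z^i>0$ for some $i\notin U$.
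\end{enumerate}
\end{lemma}
\begin{proof}
A block contains at least $n-1$ complete windows. In each window, some link leaves any given nonempty proper subset of $V$. So if anyone answers yes, the set of informed agents grows in every window until it equals $V$. If nobody does, no $1$ is ever sent. This proves (i).

By (i), all agents perform the same search in a census, and it finds exactly the words held in each class. Two polls are made for each pair consisting of a class and a proper prefix of a word held in that class. There are at most $n\ell$ such pairs, which proves (ii).

A bit sent by agent $j$ in round $t$ is received $d^j_t$ times. Hence $\sum_ic^i_t=\sum_jd^j_tb^j_t$, and $\mathbf 1'z=0$. Both $c^i_t$ and $d^i_tb^i_t$ lie in $[0,n]$, so $|z^i|\le nD$. For $i\notin U$, the number $z^i$ counts the links from $U$ to $i$ during the block, and at least one link leaves $U$.
\end{proof}

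Lemma~\ref{ops} gives no information on the sign of $z^i$ inside $U$. The choice of $U$ in step 3 makes these signs irrelevant.

\begin{proposition}\label{avg}
Let $D\ge nB$, and let all entries of the inputs have absolute value at most $R$. Then every agent running $\textsc{Average}(D)$ returns $\frac1n\sum_jx^j$, after at most
\[
4nm\log_2(2R+2)+(n-1)\big(1+4n\log_2(2nD+2)\big)
\]
blocks.
\end{proposition}
\begin{proof}
By Lemma~\ref{ops}, the agents hold the same table and make the same choices. Whenever step 2 is reached, the inputs and all earlier probes are constant on each class. Every probe satisfies $\mathbf 1'z=0$, so the true proportions $p^*_a=|V_a|/n$ belong to $P$.

Suppose step 3 selects $p$. For the analysis, define $v\in\mathbb R^n$ by $v^i=p_a/|V_a|$ for $i\in V_a$. Each earlier probe $\tilde z$ satisfies
\[
v'\tilde z=\sum_ap_a\tilde z(a)=0 .
\]
The vector $v$ vanishes on $U$ and is positive elsewhere, and $U$ is neither empty nor all of $V$. By Lemma~\ref{ops}(iii), the new probe satisfies
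\[
v'z=\sum_{i\notin U}v^iz^i>0 .
\]
Thus $z$ is not in the span of the earlier probes. This is a statement about vectors in $\mathbb R^n$, so later splitting of classes does not affect it. All probes lie in the hyperplane orthogonal to $\mathbf 1$. Hence there are at most $n-1$ of them, and step 4 is reached.

Suppose that $P$ then contained a point $p\ne p^*$. For every $t$, the vector $p^*+t(p-p^*)$ sums to one and satisfies all probe equations. Since $p-p^*$ has a negative entry, there is a largest $t$ for which this vector is nonnegative. At that $t$ it is a point of $P$ with a zero entry, which is excluded in step 4. Therefore $P=\{p^*\}$, and the returned vector is the average.

The number of blocks follows from Lemma~\ref{ops}(ii). We use $\ell\le2m\log_2(2R+2)$ for the first census and $\ell\le2\log_2(2nD+2)$ for each later one, and we add one block per probe.
\end{proof}

We next show that the schedule finds a suitable $D$ and uses recent data.

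\begin{lemma}\label{epoch}
Let $M\ge T$ be an integer and let $k\ge(1+2/\log_2M)^2M$. The last epoch completed by time $k$ began at a time $\tau\ge\max\{M,k/2\}$, and in it every agent retained $\bar x^i=\frac1n\sum_jx^j$.
\end{lemma}
\begin{proof}
Since $n,m\ge2$, we have $T\ge512$. An epoch that begins at time $\sigma$ lasts at most $\sigma/\log_2\sigma+\lceil\log_2\sigma\rceil$ rounds. For $\sigma\ge T$ this is at most $2\sigma/\log_2\sigma$, by \eqref{T}. For $2\le\sigma\le M$, each of the two terms is at most its value at $M$, so the length is at most $2M/\log_2M$. The first epoch that begins at or after time $M$ therefore begins by time $(1+2/\log_2M)M$ and ends by time $(1+2/\log_2M)^2M$. This gives $\tau\ge M$. The epoch that follows the one beginning at $\tau$ is unfinished at time $k$, so
\[
k\le(1+2/\log_2\tau)^2\tau\le2\tau .
\]

Let $h=\lceil\log_2\tau\rceil$. By \eqref{T}, one of the trials has $nB\le D\le2nB$, and this $D$ satisfies $2nD+2\le\tau$. By (b), the inputs \eqref{input} are bounded by $R=\tau^2L+1$. As $\tau\ge L+1$, we have $2R+2\le2\tau^3\le\tau^4$. By Proposition~\ref{avg}, this trial needs at most
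\[
16nmh+(n-1)(1+4nh)\le16n(n+m)h
\]
blocks. That is at most $32n^2(n+m)Bh\le\tau/h^2$ rounds, so the trial finishes and returns the average at every agent. Each later trial also has $D\ge nB$, so it returns either the same vector or nothing.
\end{proof}

The only probabilistic step is the standard maximal form of the Chernoff bound.

\begin{lemma}\label{conc}
With probability at least $1-\rho$, we have $W_k(\theta)<-k\gamma$ for all $k\ge N_c(\rho)$ and all $\theta\notin\Theta^*$. Also, $I(\gamma)\ge n(\gamma_2-\gamma)^2/(2L^2)$.
\end{lemma}
\begin{proof}
Fix $\theta\notin\Theta^*$ and put $\Lambda(\beta)=\log\mathbb E\,e^{\beta W_1(\theta)}$. Take $\beta\ge0$ such that $c=-\beta\gamma-\Lambda(\beta)\ge0$. The process $\exp(\beta W_k(\theta)-k\Lambda(\beta))$ is a nonnegative martingale with mean one. If $W_k(\theta)\ge-k\gamma$ for some $k\ge N_c(\rho)$, the martingale reaches $e^{cN_c(\rho)}$. By Ville's maximal inequality, this has probability at most $e^{-cN_c(\rho)}$. Optimizing over $\beta$ bounds the probability by $\rho/m$, and a union bound over $\theta$ proves the first claim.

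The variable $W_1(\theta)$ has mean $(\mathsf C(\theta)-\mathsf C(\theta^*))/n\le-\gamma_2$. It is a sum of $n$ independent terms in $[-L/n,L/n]$. Hoeffding's lemma gives $\Lambda(\beta)\le-\beta\gamma_2+\beta^2L^2/(2n)$. The choice $\beta=n(\gamma_2-\gamma)/L^2$ proves the second claim.
\end{proof}

We turn to the rule \eqref{push}. Let $[A_t]_{ij}=1/d^j_t$ if $j\in N^i_t$, and $[A_t]_{ij}=0$ otherwise. For $t<0$, let $\mathcal G_t$ be the complete graph. Multiplying a row vector by $A_t$ replaces its $j$-th entry by the mean of its entries over the out-neighbors of $j$.

\begin{lemma}\label{entries}
For every $t$, all entries of $A_{t-1}\cdots A_{t-nB}$ are at least $n/\Gamma$.
\end{lemma}
\begin{proof}
Start with a unit row vector and multiply it by $A_{t-1},A_{t-2},\dots$ in turn. Positive entries stay positive because of the self-loops. If the current vector has $\nu$ zeros, one step divides its smallest positive entry by at most $\nu+1$. Indeed, a positive mean involves at least one positive entry and at most $\nu$ zeros.

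At most $B-1$ steps precede the first complete window, and each costs a factor of at most $n$. While zeros remain, every complete window contains a link from an index with a zero entry to one with a positive entry, and so removes a zero. Hence $\nu\le n-q$ during the $q$-th complete window. After $n-1$ windows no zero is left, and further steps do not decrease the minimum. The total factor is at most
\[
n^{B-1}\prod_{q=1}^{n-1}(n-q+1)^B=\Gamma/n .
\]
\end{proof}

Fix an agent $i$ and a time $k\ge1$. For $t\le k$, let $g_t$ be row $i$ of $A_{k-1}\cdots A_t$, where the empty product is the identity. Put $\varphi^i_k=\log(\mu^i_k(\theta)/\mu^i_k(\theta^*))$. Taking logarithms in \eqref{push} and iterating, as in \cite{nou}, gives $y^i_k=g_0\mathbf 1$ and
\begin{equation}\label{rep}
\varphi^i_k=\frac1{y^i_k}\sum_{t=1}^k\sum_{j=1}^ng_t(j)\,\mathcal L^j_t(\theta).
\end{equation}
Let $\underline g_t$ and $\overline g_t$ be the smallest and largest entries of $g_t$. The interval between them can only shrink as $t$ decreases, and every entry of $g_t$ equals $y^i_k/n$ when $t<0$. Therefore
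\begin{equation}\label{sandwich}
0\le\underline g_t\le y^i_k/n\le\overline g_t\qquad\text{for all }t\le k.
\end{equation}

It is known that Push-Sum tracks a running sum with bounded error \cite{no}. That estimate multiplies a mixing time by $1/\delta$. The following argument pays only one of these two factors.

\begin{proposition}\label{track}
Under the rule \eqref{push}, $|\varphi^i_k-W_k(\theta)|\le LB\Gamma$.
\end{proposition}
\begin{proof}
By Lemma~\ref{entries}, each entry of $g_{t-nB}$ is a convex combination of the entries of $g_t$ with all weights at least $n/\Gamma$. Thus
\[
\frac n\Gamma\big(\overline g_t-\underline g_t\big)\le\underline g_{t-nB}-\underline g_t .
\]
Sum over $t=1,\dots,k$. The right side telescopes to at most $\sum_{t=1-nB}^0\underline g_t$, which is at most $By^i_k$ by \eqref{sandwich}. Hence \eqref{rep} and \eqref{sandwich} give
\[
|\varphi^i_k-W_k(\theta)|\le\frac{Ln}{y^i_k}\sum_{t=1}^k\big(\overline g_t-\underline g_t\big)\le LB\Gamma .
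\]
\end{proof}

For the lower bound we use two graphs. In an \emph{ordinary} round, agent $j$ sends to agents $1,\dots,j$. In a \emph{special} round, it sends to agents $1,\dots,\min\{j+1,n\}$. The special graph is strongly connected. Static graphs of this type are known to have factorially unbalanced stationary distributions \cite{acp}, and slowdowns exponential in $B$ are known for consensus \cite{ot}. The next lemma combines the two effects.

\begin{lemma}\label{small}
Let $w\ge11nB\log n$ be an integer. Make the first round of each of the first $w$ windows special, make the last round of each later window special, and make all other rounds ordinary. Then $y^n_k\le2n^3/\Gamma$ at time $k=wB+B-1$.
\end{lemma}
\begin{proof}
For $p=1,\dots,n$, consider the moments
\[
u_p=\frac1n\sum_{j=1}^ny^j\binom{j-1}{p-1}
\]
of the current weights. We have $u_1=1$ and $u_n=y^n/n$. The identity
\[
\frac1j\sum_{a=1}^j\binom{a-1}{p-1}=\frac1p\binom{j-1}{p-1}
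\]
shows that an ordinary round divides $u_p$ by $p$. For $p\ge2$, the same identity at $j+1$ and Pascal's rule show that a special round replaces $u_p$ by at most $(u_p+u_{p-1})/p$. Here agent $n$ contributes only its smaller, ordinary amount. So each of the first $w$ windows replaces $u_p$ by at most $p^{-B}(u_p+u_{p-1})$.

This recursion has the fixed point $\bar u_p=\prod_{q=2}^p(q^B-1)^{-1}$. Initially $u_p\le2^n$, and $p^{-B}(2^p+2^{p-1})\le\frac34\,2^p$ for $p\ge2$. By induction, after $w$ windows,
\[
u_p\le\bar u_p+2^{n+p}(3/4)^w .
\]
Since $\prod_{q=2}^n(1-q^{-B})\ge1/n$, we have $\bar u_n\le n(n!)^{-B}$. Also,
\[
w\log(4/3)\ge3nB\log n\ge n\log4+B\log n!,
\]
so $4^n(3/4)^w\le(n!)^{-B}$. Thus $u_n\le2n(n!)^{-B}$ at time $wB$. The next $B-1$ rounds are ordinary, and therefore
\[
y^n_k\le2n^2\,n^{-(B-1)}(n!)^{-B}=2n^3/\Gamma .
\]
\end{proof}

We can now prove both theorems.

\begin{proof}[Theorem \ref{main}]
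Work on the event of Lemma~\ref{conc}, and let $k\ge N(\rho)$. By Lemma~\ref{epoch}, the beliefs at time $k$ are formed from the exact average $\bar x$ of the inputs \eqref{input}, for some $\tau\ge\max\{N_c(\rho),k/2\}$. For $\theta\notin\Theta^*$, rounding changes a difference of two inputs by less than one, so
\[
\bar x(\theta)-\bar x(\theta^*)\le\tau W_\tau(\theta)+1\le-\tau^2\gamma+1 .
\]
It follows from \eqref{belief} that
\[
\mu^i_k(\theta)\le\frac{\mu^i_k(\theta)}{\mu^i_k(\theta^*)}\le e^{-k\gamma+k/\tau^2}\le e^{-k\gamma+4/k}.
\]
The bound on $I(\gamma)$ is part of Lemma~\ref{conc}.
\end{proof}

\begin{proof}[Theorem \ref{old}]
Part (i) follows from $\mu^i_k(\theta)\le\exp(\varphi^i_k)$, Proposition~\ref{track} and Lemma~\ref{conc}.

For part (ii), let $\Theta=\{\theta^*,\theta\}$ and let every $f^j$ be concentrated on one symbol $s$ of a binary alphabet. Put $l^j(s|\theta^*)=e^{-2}$ for all $j$. Put $l^1(s|\theta)=e^{-4}$, $l^n(s|\theta)=e^{-1}$, and $l^j(s|\theta)=e^{-2}$ for the other agents. Then $\mathcal L^1_t=-2$, $\mathcal L^n_t=1$, and the other log-likelihood ratios vanish. So $\theta^*$ is optimal and $\gamma_2=1/n$.

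Use the graphs of Lemma~\ref{small} and take $i=n$. The entries of $g_k$ are nondecreasing in $j$. Both kinds of round preserve this property, because they take means over initial segments whose length is nondecreasing in $j$. Hence $g_t(1)=\underline g_t\le y^n_k/n$ for all $t\le k$. In \eqref{rep}, keep only the term $g_k(n)=1$ among those of agent $n$. This gives
\[
\varphi^n_k\ge\frac1{y^n_k}-\frac{2k}n\ge\frac{\Gamma}{2n^3}-\frac{2k}n\ge0,
\]
and so $\mu^n_k(\theta)\ge1/2$.
\end{proof}

\section{Conclusions and Future Work}\label{conclusions}

Anonymous agents with conflicting hypotheses can learn on time-varying directed graphs at a network independent rate, with the centralized exponent, after a transient that is nearly cubic in $n$ and nearly linear in $B$. One bit per round and knowledge of the out-degree are enough. The Push-Sum rule attains the same exponent, but its worst-case transient is $(n\cdot n!)^B$ up to polynomial factors.

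Two limitations remain. We have not shown that the cubic dependence is optimal: information can take about $nB$ rounds to cross the network, and the best transient for short messages lies between this and our bound. The new rule also uses more local memory and computation than \eqref{push}, since each agent keeps a table of classes and solves linear programs. It would be interesting to know whether the same transient can be reached by agents that store only a few belief vectors.

\end{document}
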